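\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathpazo,enumitem}
\usepackage[margin=25mm]{geometry}
\usepackage[round]{natbib}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathbf T}
\newcommand{\BP}{{\rm BP}}
\newcommand{\TD}{{\rm TD}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Breakdown properties of flow matching maps:\\ beyond the Tukey depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gonz\'alez-Sanz and Avella Medina (2026) showed that, for a broad class of convex costs, the breakdown point of the optimal transport map at $u$ is the Tukey depth of $u$ in the reference measure. For the usual references in high dimension, this depth is close to zero at most points. We show that flow matching, with independent coupling and exact velocity field, can do much better. If the reference density is proportional to $(1-\|u\|^2)^{\kappa-1}$ on the unit ball of $\R^d$, with $\kappa>0$, then for every target the breakdown point of the flow at $u$ equals its value in dimension one. It exceeds that of optimal transport from the same reference by a factor of at least $(1-\|u\|^2)^{-(d-1)/2}$. For $\kappa=\delta/\log(4d)$, the points with breakdown point at most $\eps$ have reference probability at most $2e^\delta\eps$, in every dimension. For $\eps<1/2$, no reference density can guarantee less than $2\eps$ for all targets, and no log-concave one can guarantee less than $1-(1-\eps)^d$. For the Gaussian reference and $d\ge2$, each point has breakdown point zero for some two-point target.
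\end{abstract}

{\small\noindent\emph{MSC2020 subject classifications. Primary:} 62G35, 62G30.}

\section{Introduction}

Let $Q$ be a reference measure and $P$ a target measure on $\R^d$, and let $U\sim Q$ and $Y\sim P$ be independent. We study the flow matching equation
\begin{equation}\label{eq:FM}\tag{FM}
\dot x_t=\E\big[Y-U\ \big|\ (1-t)U+tY=x_t\big],\qquad x_0=u,
\end{equation}
of \citet{Lipman}, \citet{Liu} and \citet{Albergo}. The passage from the \emph{seed} $u$ to the \emph{endpoint} $x_1$ transports $Q$ to $P$. For Gaussian $Q$, \eqref{eq:FM} is a reparametrization of the probability flow of a diffusion model \citep{Song}. Maps that transport a fixed $Q$ to $P$ serve as samplers in machine learning and as multivariate quantile functions in statistics, where the standard choice is the optimal transport map \citep{Chernozhukov,Hallin,Ghosal}.

The breakdown point of the optimal transport map is now understood. \citet{AG} and \citet{PP} found that, for the quadratic cost, the least contamination of $P$ that sends the image of $u$ to infinity is the Tukey depth
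\[
\TD(u;Q)=\inf_{\|v\|=1}Q(\{x:\langle v,x-u\rangle\le0\}).
\]
\citet{GA} obtained the same value for all strictly convex superlinear costs $h(x-y)$ satisfying a cone condition. The influence function is studied by \citet{GSWA}.

These results also describe a limitation. On the line, the seeds with breakdown point at most $\eps$ have probability $2\eps$. In high dimension, a typical point of a Gaussian or of a uniform ball has exponentially small Tukey depth, and no cost in the above class changes this. One may therefore ask whether the Tukey depth limits other transport maps as well. Flow matching looks like a poor candidate for doing better, because its velocity is a conditional mean. Indeed, \citet{Heilmann} study the effect of contamination on this velocity and replace the mean by a geometric median. \citet{Briq} report experiments in which the output for a fixed seed is stable under pruning of the data.

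In this paper we compute the breakdown point of \eqref{eq:FM} for every target and for two families of references: the beta distributions on the Euclidean ball (Theorem~\ref{thm:main}) and the uniform distributions on the ball of any norm (Theorem~\ref{thm:norm}). In both cases the answer is the univariate one, whatever the dimension. We then optimize over the reference (Theorem~\ref{thm:design}). For log-concave references, the proportion of seeds guaranteed to resist a fixed contamination level decays exponentially with $d$. Beta references with a small parameter come arbitrarily close to the univariate proportion $1-2\eps$, which no reference can improve. The main tools are two quantities that decrease along every flow line.

\section{Main results}

\subsection{Background in flow matching}

Let $Q$ have a Borel density $q:\R^d\to[0,\infty)$. With $\lambda=t/(1-t)$ and $a=x_t/(1-t)$, equation \eqref{eq:FM} reads
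\begin{equation}\label{eq:ode}
a'(\lambda)=\bar y(\lambda):=\int y\,w_\lambda(dy),\qquad
w_\lambda(dy)=\frac{q(a(\lambda)-\lambda y)\,P(dy)}{\int q(a(\lambda)-\lambda y')\,P(dy')}.
\end{equation}
A \emph{flow line} of $P$ is a locally absolutely continuous curve $a:[0,\infty)\to\R^d$ with $q(a(0))>0$ such that, for a.e.\ $\lambda$, the denominator in \eqref{eq:ode} is positive and finite and \eqref{eq:ode} holds. Its seed is $a(0)$ and its endpoint is $\lim_{\lambda\to\infty}a(\lambda)/\lambda$.

Write $\|\cdot\|$ for the Euclidean norm and $\B$ for its open unit ball. We consider the following references.
\begin{itemize}
\item For $\kappa>0$, the \emph{beta reference} $Q_\kappa$ has density proportional to $(1-\|u\|^2)^{\kappa-1}$ on $\B$ and equal to zero elsewhere.
\item For the open unit ball $K$ of a norm $\|\cdot\|_K$, the reference $Q_K$ has density proportional to $\mathbf 1_K$.
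\end{itemize}
The density and distribution function of $Q_\kappa$ in dimension one are
\[
g_\kappa(t)=c_\kappa(1-t^2)^{\kappa-1}\mathbf 1_{(-1,1)}(t),\qquad G_\kappa(t)=\int_{-\infty}^tg_\kappa .
\]
For these references the flow transports $Q$ to $P$ without any moment assumption.

\begin{proposition}\label{prop:exist}
Let $Q$ be $Q_\kappa$ or $Q_K$ and let $P$ be any probability measure. Every flow line has an endpoint, and there is a random flow line whose seed has law $Q$ and whose endpoint has law $P$. If $P$ is finitely supported, each seed has at most one flow line, so the endpoint is a function of the seed that pushes $Q$ forward to $P$.
\end{proposition}

\subsection{Breakdown point of the flow map}

As for optimal transport, we need a map that can be evaluated at each point. We let $\T_P$ be the set-valued map whose graph is the closure of the set of (seed, endpoint) pairs of flow lines of $P$. Uniqueness of flow lines for general $P$ is neither claimed nor needed.

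\begin{definition}
The breakdown point of the flow at $u$ is
\[
\BP(u,P)=\inf\Big\{\eps\in(0,1):\ \sup_\mu\ \sup_{x\in\T_{(1-\eps)P+\eps\mu}(u)}\|x\|=\infty\Big\},
\]
where $\mu$ ranges over all probability measures on $\R^d$.
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $\kappa>0$ and $Q=Q_\kappa$. For every probability measure $P$ and every $u\in\B$, the set $\T_P(u)$ is nonempty and compact, and
\[
\BP(u,P)=1-G_\kappa(\|u\|).
\]
More precisely, the following statements hold.
\begin{enumerate}
\item Let $0\le r<1$ and $m>G_\kappa(r)$. There is a constant $C=C(\kappa,r,m)$, independent of $d$, with this property: if a probability measure $\nu$ gives mass at least $m$ to $\{y:\|y-c\|\le R\}$, then $\|x-c\|\le CR$ for all $\|u\|\le r$ and $x\in\T_\nu(u)$.
\item Write $u=\|u\|e$ with $\|e\|=1$. If $1-G_\kappa(\|u\|)<\eps\le 1$, then $\T_{(1-\eps)P+\eps\delta_{Re}}(u)=\{Re\}$ for all large $R$.
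\end{enumerate}
\end{theorem}

By (i) and (ii), every selection of $\T$ has the same breakdown point.

\begin{remark}[Comparison with optimal transport]\label{rem:OT}
Put $j=(d-1)/2$. The one-dimensional marginals of $Q_\kappa$ have density $g_{\kappa+j}$, so the optimal transport maps of \citet{GA} have breakdown point
\[
\TD(u;Q_\kappa)=1-G_{\kappa+j}(\|u\|)\le(1-\|u\|^2)^{(d-1)/2}\,\BP(u,P).
\]
To check the inequality, let $H\sim{\rm Beta}(\kappa,1/2)$ and $h=1-\|u\|^2$. Then $\TD/\BP=\E[H^j\mid H\le h]/\E[H^j]$. The conditional law of $H/h$ has a density proportional to $\sqrt{(1-t)/(1-ht)}$ with respect to the law of $H$. This function is nonincreasing in $t$, so the ratio is at most $h^j$.
\end{remark}

The next result covers the cube, which is a common reference for multivariate ranks.

\begin{theorem}\label{thm:norm}
Let $Q=Q_K$. For every probability measure $P$ and every $u\in K$,
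\[
\BP(u,P)=\frac{1-\|u\|_K}{2}.
\]
If $\nu(\{y:\|y-c\|_K\le R\})\ge m>(1+\|u\|_K)/2$, then $\|x-c\|_K\le 4mR/(2m-1-\|u\|_K)$ for all $x\in\T_\nu(u)$.
\end{theorem}

For $K=\B$ this is also the breakdown point of the spatial quantiles of \citet{Chaudhuri}; see \citet{Konen}. Spatial quantiles, however, do not transport a fixed reference to $P$ when $d\ge2$.

\subsection{The choice of the reference measure}

To compare references we use the proportion of seeds that resist a given level of contamination,
\[
\pi_Q(\eps,P)=Q(\{u:\BP(u,P)>\eps\}),
\]
understood as an outer measure if necessary. Note that the contamination is allowed to depend on the seed.

\begin{theorem}\label{thm:design}
Let $d\ge1$ and $0<\eps<1/2$.
\begin{enumerate}
\item For every reference with a density, $\pi_Q(\eps,\delta_0)\le1-2\eps$.
\item If $q$ is bounded and nonincreasing along the rays from some point, then $\pi_Q(\eps,\delta_0)\le(1-\eps)^d$. This applies to every (upper semicontinuous) log-concave density. If $q$ is also symmetric about that point, then $\pi_Q(\eps,\delta_0)\le(1-2\eps)^d$, with equality for $Q_K$.
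\item For every $\kappa>0$ and every $P$,
\[
\pi_{Q_\kappa}(\eps,P)\ge1-2\eps\,(4d)^\kappa .
\]
\end{enumerate}
Consequently $\sup_Q\inf_P\pi_Q(\eps,P)=1-2\eps$ in every dimension, the supremum being over references with a density.
\end{theorem}

The choice $\kappa=\delta/\log(4d)$ gives $\pi_{Q_\kappa}(\eps,P)\ge1-2e^\delta\eps$ for all $\eps$ and $P$ at once. At the other end of the family, $Q_\kappa$ converges after rescaling to the Gaussian as $\kappa\to\infty$. Theorem~\ref{thm:main} does not pass to this limit.

\begin{proposition}\label{prop:gauss}
Let $Q=\mathcal N(0,I_d)$ with $d\ge2$. For every $u\in\R^d$ and every unit vector $v$ orthogonal to $u$, we have $\BP(u,\frac12(\delta_v+\delta_{-v}))=0$.
\end{proposition}

\subsection{Finite sample breakdown point}

Let $P_n$ be the empirical measure of $x_1,\dots,x_n$, and let $\mathcal P_\ell$ be the set of empirical measures obtained by replacing $\ell$ of these points, repetitions being allowed.

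\begin{definition}
The finite sample breakdown point of the flow at $u$ is
\[
\BP_n(u)=\frac1n\min\Big\{\ell\ge1:\ \sup_{\nu\in\mathcal P_\ell}\ \sup_{x\in\T_\nu(u)}\|x\|=\infty\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:finite}
Let $D=1-G_\kappa(\|u\|)$ if $Q=Q_\kappa$ and $u\in\B$, and let $D=(1-\|u\|_K)/2$ if $Q=Q_K$ and $u\in K$. For every sample,
\[
\lceil nD\rceil\le n\,\BP_n(u)\le\lfloor nD\rfloor+1 .
\]
In particular, $\BP_n(u)=\lceil nD\rceil/n$ whenever $nD$ is not an integer.
\end{theorem}

Theorems~\ref{thm:norm} and~\ref{thm:finite} are proved in Appendix~\ref{app:A}.

\section{Proof of the main results}

We begin with the geometry of a flow line. We then state two monotonicity lemmas, deduce the lower and upper bounds in Theorem~\ref{thm:main}, and finally treat general references.

Let $Q=Q_\kappa$, and write $g=g_\kappa$ and $G=G_\kappa$. Given a flow line, put
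\[
a_y(\lambda)=a(\lambda)-\lambda y,\qquad W_\lambda=\{y:a_y(\lambda)\in\B\},\qquad \bar a=\int a_y\,w_\lambda(dy).
\]
We call $W_\lambda$ the \emph{window}. It is the open ball with center $a/\lambda$ and radius $1/\lambda$, and it carries $w_\lambda$. Hence $\bar a\in\B$, and for a.e.\ $\lambda$,
\begin{equation}\label{eq:particles}
\lambda a_y'=\lambda(\bar y-y)=a_y-\bar a,\qquad (a/\lambda)'=-\bar a/\lambda^2 .
\end{equation}
The center of the window moves more slowly than its radius decreases. So the windows are nested, and the endpoint $x$ exists and lies in the closure of each of them:
\begin{equation}\label{eq:window}
\|x-y\|\le2/\lambda\qquad\text{for all }y\in W_\lambda .
\end{equation}
Each $y$ thus has an \emph{exit time} $\lambda_y\in(0,\infty]$ such that $y\in W_\lambda$ if and only if $\lambda<\lambda_y$. The flow can be seen as a mean shift procedure \citep{Fukunaga} with a shrinking window. All of this holds for $Q_K$ with $K$ and $\|\cdot\|_K$ in place of $\B$ and $\|\cdot\|$.

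If $f$ is concave and differentiable on $\B$, then \eqref{eq:particles} and Jensen's inequality give, for a.e.\ $\lambda<\lambda_y$,
\begin{equation}\label{eq:concave}
\lambda\,\frac{d}{d\lambda}f(a_y)\le f(a_y)-f(\bar a)\le f(a_y)-\int f(a_{y'})\,w_\lambda(dy').
\end{equation}

\subsection{Two technical lemmas}

In dimension one the flow conserves $\int G(a_y)\,P(dy)$, which is the quantile level of the seed. The next two lemmas replace this conservation law by an inequality in higher dimensions. They are proved in Appendix~\ref{app:B}.

For a unit vector $\xi$ and $b\in\B$, define
\[
F_\xi(b)=G(\langle b,\xi\rangle)\left(\frac{1-\|b\|^2}{1-\langle b,\xi\rangle^2}\right)^{\kappa}.
\]
Note that $0\le F_\xi(b)\le G(\|b\|)$, with equality on the right when $b=\|b\|\xi$.

\begin{lemma}\label{lem:small}
Let $0<\kappa\le1$. For every flow line of $P$, every unit vector $\xi$ and every $\lambda>0$,
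\[
\int_{W_\lambda}F_\xi(a_y(\lambda))\,P(dy)\le F_\xi(a(0)).
\]
\end{lemma}

For $\kappa\ge1$ we compare the flow with an auxiliary one-dimensional system. We use the Funk metric of the ball (see \citealp{Handbook}),
\begin{equation}\label{eq:funk}
\gamma_b(v)=\inf\{t>0:b+v/t\in\B\}=\max_{\|n\|\le1}\frac{\langle n,v\rangle}{1-\langle n,b\rangle},\qquad b\in\B .
\end{equation}
It is convex and positively homogeneous in $v$, and
\begin{equation}\label{eq:funkbounds}
\frac{\|v\|}{1+\|b\|}\le\gamma_b(v)\le\frac{\|v\|}{1-\|b\|}.
\end{equation}

\begin{lemma}\label{lem:large}
Let $\kappa\ge1$ and let $a$ be a flow line of $P$ with $\|a(0)\|\le r<1$. While $a$ stays in $\B$, define
\[
p(\lambda)=\frac{1+r}2\exp\Big(\int_0^\lambda\gamma_{a(\sigma)}(-\bar y(\sigma))\,d\sigma\Big).
\]
Then $1+\|a\|\le2p$. As long as $p<1$,
\[
\int_{W_\lambda}\theta_y^{\kappa-1}\,G(2p_y-1)\,P(dy)\le G(r),
\]
where
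\[
p_y=p\,\big(1-\gamma_a(-\lambda y)\big),\qquad
\theta_y=\frac{1+\gamma_a(\lambda y)}{1+\frac p{1-p}\gamma_a(-\lambda y)} .
\]
\end{lemma}

\subsection{Continuous breakdown point}

\begin{lemma}[Lower bound]\label{lem:lower}
Statement (i) of Theorem~\ref{thm:main} holds. Moreover, $\T_P(u)$ is nonempty and compact and $\BP(u,P)\ge1-G(\|u\|)$, for all $P$ and all $u\in\B$.
\end{lemma}

\begin{proof}
Replacing $a$ by $a-\lambda c$, we may take $c=0$. We may also take $R>0$, since the case $R=0$ follows by a limit. It suffices to bound the endpoints of flow lines with $\|a(0)\|\le r$; the closure in the definition of $\T_\nu$ is then handled by slightly increasing $r$.

Choose $r_1\in(r,1)$ with $mG(r_1)>G(r)$. We claim that there is $\delta=\delta(\kappa,r,m)>0$ such that $\|a(\lambda)\|<r_1$ for all $\lambda\le\delta/R$. Given the claim, $0\in W_{\delta/R}$, and \eqref{eq:window} gives (i) with $C=2/\delta$. Suppose that $\|a\|$ first equals $r_1$ at a time $\lambda_*\le\delta/R$.

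Let $\kappa\le1$ and take $\xi=a(\lambda_*)/r_1$. We have $F_\xi(r_1\xi)=G(r_1)$, and $F_\xi(b)$ is a continuous function of $(\langle b,\xi\rangle,\|b\|)$. Hence we can choose $\delta<1-r_1$, independently of $\xi$ and $d$, so that $mF_\xi>G(r)$ on the closed ball of radius $\delta$ around $r_1\xi$. This ball contains $a_y(\lambda_*)$ whenever $\|y\|\le R$. As $F_\xi(a(0))\le G(r)$, Lemma~\ref{lem:small} is contradicted.

Let $\kappa\ge1$. By Lemma~\ref{lem:large}, $p$ reaches $p_*=(1+r_1)/2$ at a time $\lambda\le\lambda_*$. For $\|y\|\le R$, \eqref{eq:funkbounds} gives $\gamma_a(-\lambda y)\le\delta':=\delta/(1-r_1)$. If $\delta'<1$, the lemma then yields
\[
m\Big(1+\frac{p_*\delta'}{1-p_*}\Big)^{1-\kappa}G(r_1-2p_*\delta')\le G(r),
\]
which fails for small $\delta$. This proves the claim.

Every $P$ gives mass greater than $G(r)$ to some ball, so $\T_P$ is locally bounded on $\B$. Its graph is closed, and its domain is dense in $\B$ by Proposition~\ref{prop:exist}. Therefore $\T_P(u)$ is nonempty and compact. Finally, if $\eps<1-G(\|u\|)$, some ball $A$ satisfies $(1-\eps)P(A)>G(\|u\|)$. Then (i) bounds $\T_{(1-\eps)P+\eps\mu}(u)$ uniformly in $\mu$.
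\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}[Upper bound]\label{lem:upper}
Statement (ii) of Theorem~\ref{thm:main} holds.
\end{lemma}

\begin{proof}
Put $r=\|u\|$, $z=Re$ and $\nu=(1-\eps)P+\eps\delta_z$. If $r=0$, then $\eps>G(0)$, and we apply Lemma~\ref{lem:lower} to the ball of radius zero around $z$. So assume $r>0$, and fix $r_1\in(r,1)$ with
\begin{equation}\label{eq:r1}
\eps\,G(r_1)>1-G(r).
\end{equation}
It suffices to show that, for large $R$, every flow line of $\nu$ with seed near $u$ satisfies $\|a_z\|<r_1$ at all times. Its endpoint is then $z$, by \eqref{eq:window}. If this fails, there are flow lines with $R\to\infty$ and seeds tending to $u$, along which $\|a_z\|$ reaches $r_1$ at a first time $\Lambda$. Below, $o(1)$ refers to this sequence and is uniform in $\lambda\le\Lambda$.

\emph{Step 1: the tail of $P$ has a small effect.} For $y\in W_\lambda$ put $H_y=1-\|a_y\|^2$, and let $\rho=\int_{W_\lambda}H_y^{\kappa-1}\nu(dy)$. For $\lambda\le\Lambda$ we have $\int H_y\,w_\lambda(dy)\ge c_1/\rho$, where $c_1=\eps(1-r_1^2)^\kappa$. So \eqref{eq:concave} gives
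\[
(\lambda H_y^\kappa)'\le1+\kappa-\kappa c_1H_y^{\kappa-1}/\rho\qquad\text{for a.e. }\lambda<L_y:=\min(\Lambda,\lambda_y).
\]
Integrating, $\int_0^{L_y}H_y^{\kappa-1}\rho^{-1}d\lambda\le(1+\kappa)L_y/(\kappa c_1)$. Both $y$ and $z$ lie in the window before $L_y$, so $L_y\|z-y\|\le2$. With $A=\{y:\|y\|\le\sqrt R\}$, Tonelli's theorem now gives
\begin{equation}\label{eq:tail}
\int_0^\Lambda\!\!\int_{A^c}\|z-y\|\,w_\lambda(dy)\,d\lambda\le\frac{2(1+\kappa)}{\kappa c_1}\,P(A^c)=o(1).
\end{equation}

\emph{Step 2: the motion is almost one-dimensional.} Put $\tau(\lambda)=R\int_0^\lambda w_\sigma(A)\,d\sigma$. For $R\ge4$ and $\lambda\le\Lambda$, the window can meet $A$ only if $\lambda\le4/R$. Since $a_z'=\int(y-z)\,w_\lambda(dy)$, we deduce from \eqref{eq:tail} that
\begin{equation}\label{eq:line}
a_z=(r-\tau)e+o(1),\qquad\text{and hence}\qquad\tau(\Lambda)=r+r_1+o(1).
\end{equation}
Let $n_y=a_y/\|a_y\|$, with $n_y=0$ if $a_y=0$. For $y\in A\cap W_\lambda$ we have $a_y=(r-\tau+\lambda R)e+o(1)$, and $\lambda R\ge\tau$. Since $r>0$, it follows that $n_y=e+o(1)$ and
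\begin{equation}\label{eq:aligned}
\langle n_y,z-y\rangle=R(1+o(1)),\qquad\text{uniformly in }y\in A\cap W_\lambda .
\end{equation}

\emph{Step 3: balance of mass.} Let $M(\lambda)=(1-\eps)\int G(\|a_y\|)\,P(dy)$. Before the exit time,
\[
\lambda\frac d{d\lambda}G(\|a_y\|)\ge-g(\|a_y\|)(1-\|a_y\|),
\]
and the right side is bounded below by a constant. After the exit time, $G(\|a_y\|)=1$. Tonelli's theorem therefore justifies differentiating $M$ under the integral on $(0,\Lambda]$. Let $w^\circ$ be the part of $w_\lambda$ that comes from $(1-\eps)P$. Then
\[
M'=c_\kappa\rho\iint\langle n_y,y'-y\rangle\,w_\lambda(dy')\,w^\circ(dy).
\]
The contribution of $w^\circ\otimes w^\circ$ is nonnegative. Indeed, after symmetrization its integrand is $\langle n_y-n_{y'},a_y-a_{y'}\rangle/(2\lambda)\ge0$. Keeping only the contribution of $\eps\delta_z$, we obtain
\[
M'\ge\eps\,g(\|a_z\|)\int\langle n_y,z-y\rangle\,w_\lambda(dy).
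\]
The function $g$ is even, and it is bounded and uniformly continuous near $[-r_1,r_1]$. Integrating and using \eqref{eq:tail}--\eqref{eq:aligned}, we find in the limit
\[
(1-\eps)(1-G(r))\ge\eps\int_0^{r+r_1}g(r-\tau)\,d\tau=\eps\big(G(r)-1+G(r_1)\big).
\]
This contradicts \eqref{eq:r1}.
\end{proof}

\subsection{General reference measures}

We use the superposition principle \citep[Theorem~8.2.1]{AGS} in the following form, obtained by concatenating unit time intervals. Suppose that a weakly continuous curve of probability measures $(\mu_s)_{s\ge0}$ solves $\partial_s\mu_s+{\rm div}(v_s\mu_s)=0$ for a bounded Borel field $v$. Then there is a random Lipschitz curve $X$ with $X(s)\sim\mu_s$ for all $s$ and $X'(s)=v_s(X(s))$ for a.e.\ $s$.

If $P$ has bounded support, this applies to the laws of $U+\lambda Y$ and the field in \eqref{eq:ode}. The denominator in \eqref{eq:ode} is the density of $U+\lambda Y$. By Fubini's theorem it is almost surely positive and finite at a.e.\ time. So $Q$-a.e.\ seed has a flow line.

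\begin{proof}[Proof of Theorem~\ref{thm:design}]
Fix a seed $u$ and a unit vector $e$ such that $f(t)=q(u+te)$ has a finite positive integral. Put $N(t)=\int_t^\infty f$ and $\tau_e(u)=N(0)/N(-\infty)$. A flow line of $(1-\eps)\delta_0+\eps\delta_e$ with seed $u$ has the form $u+s(\lambda)e$, where
\begin{equation}\label{eq:two}
s'=\frac{\eps f(s-\lambda)}{(1-\eps)f(s)+\eps f(s-\lambda)},\qquad s(0)=0 .
\end{equation}
The functions $s$ and $\lambda-s$ are nondecreasing and Lipschitz, so a change of variables gives
\begin{equation}\label{eq:cons}
(1-\eps)N(s)+\eps N(s-\lambda)=N(0).
\end{equation}
If $\tau_e(u)<\eps$, then $\lambda-s$ stays bounded and the endpoint is $e$. Rescaling time turns this curve into a flow line of $(1-\eps)\delta_0+\eps\delta_{Re}$ with endpoint $Re$. Thus $\BP(u,\delta_0)\le\eps$ whenever $\tau_e(u)<\eps$ and a flow line exists.

(i) Fix $e$. For $Q$-a.e.\ $u$, flow lines exist for both $e$ and $-e$. By Fubini's theorem, $\tau_e(U)=1-\tau_{-e}(U)$ is uniform on $[0,1]$. The bound follows.

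(ii) After translating $Q$, assume that the rays start at the origin, and take $e=u/\|u\|$. For $Q$-a.e.\ $u$, the function $f$ is integrable and unimodal, and $N(0)>0$. Suppose that $\tau_e(u)<\eps$. By continuity, \eqref{eq:cons} has a solution $s\in[0,\lambda]$. Any such solution satisfies $N(0)\le N(s-\lambda)\le N(0)/\eps$, so $s-\lambda$ is interior to the interval $\{f>0\}$. The solution is therefore unique, and $s$ and $\lambda-s$ are nondecreasing in $\lambda$. Differentiating \eqref{eq:cons} gives \eqref{eq:two}, so a flow line exists. Hence $\pi_Q(\eps,\delta_0)\le Q(\{u:\tau_{u/\|u\|}(u)\ge\eps\})$.

Let $J$ be the distribution function on $[0,\infty)$ whose density is proportional to $q(te)$. Then $\tau_e(u)\le1-J(\|u\|)$, and $\tau_e(u)=(1-J(\|u\|))/2$ if $q$ is even. As $J$ is concave, $J^{-1}(pv)\le pJ^{-1}(v)$ for $p,v\in(0,1)$. Conditionally on the direction $e$ of $U$, the event $J(\|U\|)\le p$ therefore has probability
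\[
\frac{\int_0^pJ^{-1}(v)^{d-1}dv}{\int_0^1J^{-1}(v)^{d-1}dv}\le p^d .
\]
Take $p=1-\eps$, or $p=1-2\eps$ in the even case. Equality for $Q_K$ follows from Theorem~\ref{thm:norm}.

(iii) Under $Q_\kappa$, the variable $1-\|U\|^2$ has law ${\rm Beta}(\kappa,d/2)$. By Theorem~\ref{thm:main}, the event $\BP(U,P)\le\eps$ says that this variable lies in an interval of ${\rm Beta}(\kappa,1/2)$ probability $2\eps$. The ratio of the two densities is at most $B(\kappa,1/2)/B(\kappa,d/2)$. The digamma function $\Psi$ is concave, with $\Psi(t)\le\log t$ and $\Psi(1/2)>-\log8$. Hence
\[
\log\frac{B(\kappa,1/2)}{B(\kappa,d/2)}=\int_0^\kappa\big(\Psi(t+\tfrac d2)-\Psi(t+\tfrac12)\big)dt\le\kappa\big(\Psi(\tfrac d2)-\Psi(\tfrac12)\big)\le\kappa\log(4d).
\]
This proves (iii). The last assertion follows from (i) and (iii) by letting $\kappa\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
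Write $u=re$ with $r\ge0$ and $e$ a unit vector orthogonal to $v$. For $k\ge1$ put $h=(2k)^{-1/2}$ and
\[
y_j^\pm=jh\,e\pm(1-2jh^2)^{1/2}v,\qquad j=0,\dots,k .
\]
The clean atoms are $y_0^\pm$. Fix any $\eps\in(0,1)$ and contaminate with $\mu=\frac1{2k}\sum_{j=1}^k(\delta_{y_j^+}+\delta_{y_j^-})$. The field in \eqref{eq:ode} is smooth and bounded, so there is a unique flow line with seed $u$. By symmetry it has the form $a(\lambda)=\lambda x(\lambda)e$. We have $\lambda x'=\langle\bar y,e\rangle-x$ and $0\le x\le kh+r/\lambda$. Moreover,
\[
\|xe-y_j^\pm\|^2-\|xe-y_{j+1}^\pm\|^2=2h(x-jh)+h^2 .
\]
If $j<k$ and $jh<x+h/4$, this difference exceeds $h^2/2$. Then $w_\lambda(\{y_j^\pm\})=O(\exp(-\lambda^2h^2/4))$ as $\lambda\to\infty$, uniformly in $x$. It follows that
\[
\lambda x'\ge\min(h/4,\ kh-x)-o(1).
\]
Thus $x(\lambda)\to kh=\sqrt{k/2}$. As $k$ is arbitrary, the flow breaks down at level $\eps$.
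\end{proof}

\section{Final remarks}

For optimal transport with the costs of \citet{GA}, a distant outlier takes over a halfspace of seeds, and the relevant quantity is a marginal tail of $Q$. For the flow with two atoms, it takes over a fraction $\eps$ of each line parallel to its direction, and the relevant quantity is a conditional tail. Theorems~\ref{thm:main} and~\ref{thm:norm} show that for $Q_\kappa$ and $Q_K$ no configuration of outliers does better. Proposition~\ref{prop:gauss} shows that this depends on the reference. It would be interesting to characterize the references for which the breakdown point does not depend on the target.

Three limitations should be kept in mind. First, the results concern the exact velocity field and not a trained approximation of it. Second, the constant in Theorem~\ref{thm:main}(i) depends on $\kappa$ and $r$, so we do not obtain a dimension-free bound on the displacement for typical seeds. Third, Remark~\ref{rem:OT} compares the two maps for a common reference; it does not rule out good behavior of optimal transport with other references.

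\appendix

\section{Uniform references and finite samples}\label{app:A}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
In this proof $\|\cdot\|$ stands for $\|\cdot\|_K$. For a flow line of $\nu$ with seed $u$, the measure $w_\lambda$ is $\nu$ conditioned on $W_\lambda$. The stopped curves $\tilde a_y(\lambda)=a_y(\min(\lambda,\lambda_y))$ stay in the closure of $K$. Their derivatives $(\bar y-y)\mathbf 1_{W_\lambda}(y)$ have norm at most $2/\lambda$ and integrate to zero against $\nu$. Hence
\begin{equation}\label{eq:bary}
\int\tilde a_y(\lambda)\,\nu(dy)=u\qquad\text{for all }\lambda\ge0 .
\end{equation}

For the displacement bound we may take $c=0$ and $R>0$. Let $\lambda$ be the first time at which $\|a(\lambda)\|+\lambda R=1$. No $y$ with $\|y\|\le R$ exits before $\lambda$. If these points have mass $m'\ge m$, then \eqref{eq:bary} gives
\[
\|u\|\ge m'(1-2\lambda R)-(1-m')\ge2m(1-\lambda R)-1 .
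\]
So $\lambda R\ge(2m-1-\|u\|)/(2m)$, and \eqref{eq:window} with $y=0$ gives the stated bound. It passes to the closure. As in Lemma~\ref{lem:lower}, the sets $\T_P(u)$ are nonempty and $\BP(u,P)\ge(1-\|u\|)/2$.

Now write $u=re$ with $r\ge0$ and $\|e\|=1$, and let $\eps>(1-r)/2$. Choose $r_1\in(r,1)$ with $\eps(1+r_1)>1-r$. Put $z=Re$ and $\nu=(1-\eps)P+\eps\delta_z$. As in Lemma~\ref{lem:upper}, suppose that $\|a_z\|$ reaches $r_1$ at a first time $\Lambda$, along flow lines with $R\to\infty$ and seeds tending to $u$. Before $\Lambda$ we have $w_\lambda\le\nu/\eps$, and $y\in W_\lambda$ forces $\lambda\|z-y\|\le2$. So the left side of \eqref{eq:tail} is at most $2P(A^c)/\eps=o(1)$. The proof of \eqref{eq:line} is then unchanged and gives $a_z(\Lambda)=-r_1e+o(1)$. Apply to \eqref{eq:bary} a linear form that equals $1$ at $e$ and is at most $1$ on $K$. In the limit we get $r\le-\eps r_1+1-\eps$, a contradiction. Therefore $\T_\nu(u)=\{Re\}$ for all large $R$.
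\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
If $\ell<nD$, every $\nu\in\mathcal P_\ell$ gives mass at least $1-\ell/n>1-D$ to a fixed ball containing the sample. The displacement bounds of Theorems~\ref{thm:main} and~\ref{thm:norm} then exclude breakdown. If $\ell>nD$, replace $\ell$ points by $Re$. Apply Lemma~\ref{lem:upper}, or the last paragraph of the preceding proof, with $\eps=\ell/n$ and with $P$ the empirical measure of the remaining points (any $P$ if $\ell=n$). The output is $Re$ for all large $R$.
\end{proof}

\section{Proofs of Lemmas~\ref{lem:small} and~\ref{lem:large} and of Proposition~\ref{prop:exist}}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Write $b=\alpha\xi+\beta$ with $\beta\perp\xi$, and put $H=1-\|b\|^2$. Define
\[
\psi(\alpha)=\frac{2\kappa\,G(\alpha)}{c_\kappa(1-\alpha^2)^\kappa},\qquad\chi=\frac{\psi'}{2\kappa},\qquad\text{so that}\qquad F_\xi=\frac{c_\kappa}{2\kappa}H^\kappa\psi(\alpha).
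\]

\emph{Step 1: an inequality for $\psi$.} Differentiating once and then a second time gives
\begin{equation}\label{eq:psi}
(1-\alpha^2)\chi=1+\alpha\psi,\qquad(1-\alpha^2)\chi'=\psi+2(1+\kappa)\alpha\chi .
\end{equation}
The first equation has only one solution that is bounded near $\alpha=-1$. Matching coefficients in powers of $t=(1+\alpha)/2$ therefore shows that
\[
\psi=\sum_{n\ge0}k_nt^n,\qquad k_0=1,\qquad k_{n+1}=\frac{n+2\kappa}{n+1+\kappa}\,k_n,\qquad0\le t<1 .
\]
Thus $\psi$ is smooth on $[-1,1)$, and $\psi$ and $\chi$ are positive. Since $(n+1)k_{n+1}-nk_n=\kappa(n+2)k_n/(n+1+\kappa)$,
\[
\psi-(1+\kappa)(1-\alpha)\chi=\psi-\frac{1+\kappa}{2\kappa}(1-t)\frac{d\psi}{dt}=\sum_{n\ge0}\frac{(1-\kappa)\,n}{2(n+1+\kappa)}\,k_nt^n\ge0 .
\]
This is where $\kappa\le1$ is needed. By the second equation in \eqref{eq:psi},
\begin{equation}\label{eq:disc}
(1-\alpha^2)\big(\psi\chi'-(1+\kappa)^2\chi^2\big)=\big(\psi-(1+\kappa)(1-\alpha)\chi\big)\big(\psi+(1+\kappa)(1+\alpha)\chi\big)\ge0 .
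\end{equation}

\emph{Step 2: a monotone vector field.} By the first equation in \eqref{eq:psi}, $\nabla F_\xi(b)=g(\|b\|)V(b)$, where
\[
V(b)=-\psi\,b+H\chi\,\xi=\big(1-\chi(\alpha)\|\beta\|^2\big)\xi-\psi(\alpha)\beta .
\]
For $v=s\xi+\zeta$ with $\zeta\perp\xi$,
\[
-\langle DV(b)v,v\rangle=\chi'\|\beta\|^2s^2+2(1+\kappa)\chi\,s\langle\beta,\zeta\rangle+\psi\|\zeta\|^2,
\]
which is nonnegative by \eqref{eq:disc}. Since $\B$ is convex,
\begin{equation}\label{eq:mono}
\langle V(b)-V(b'),b-b'\rangle\le0\qquad\text{for all }b,b'\in\B .
\end{equation}

\emph{Step 3: integrability.} Fix $0<\lambda_1<\lambda_2$. We show that the total variation of $F_\xi(a_y)$ on $[\lambda_1,\min(\lambda_2,\lambda_y))$ is bounded uniformly in $y$.

The function $\varphi=G/(1-\alpha^2)^\kappa$ is smooth on $[-1,1)$ and satisfies $\varphi(\alpha)=(1-\alpha^2)^{-\kappa}-\varphi(-\alpha)$. Using this identity near $\alpha=1$ and a smooth cutoff, we can write
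\[
F_\xi=S^\kappa\varphi_1(\alpha)+H^\kappa\varphi_2(\alpha),\qquad S=\frac H{1-\alpha}=1+\alpha-\frac{\|\beta\|^2}{1-\alpha},
\]
with $\varphi_1$ and $\varphi_2$ smooth on $[-1,1]$. Both $S$ and $H$ are concave on $\B$, with values in $(0,2]$. By \eqref{eq:concave}, the bounded functions $S(a_y)^\kappa$ and $H(a_y)^\kappa$ have derivatives at most $2/\lambda_1$, so their total variations are uniformly bounded. Since also $\|a_y'\|\le2/\lambda_1$, the assertion follows.

\emph{Step 4: conclusion.} Let $L(\lambda)$ be the integral in the statement. When a point leaves the window, a nonnegative term is removed from $L$. By Step 3, Fubini's theorem, \eqref{eq:particles} and \eqref{eq:mono},
\begin{align*}
L(\lambda_2)-L(\lambda_1)&\le\int_{\lambda_1}^{\lambda_2}\!\!\int_{W_\lambda}g(\|a_y\|)\,\langle V(a_y),a_y-\bar a\rangle\,P(dy)\,\frac{d\lambda}\lambda\\
&\le\int_{\lambda_1}^{\lambda_2}\Big\langle V(\bar a),\int_{W_\lambda}g(\|a_y\|)(a_y-\bar a)\,P(dy)\Big\rangle\frac{d\lambda}\lambda=0 .
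\end{align*}
The last equality is the definition of $\bar a$. Finally, $L(\lambda_1)\to F_\xi(a(0))$ as $\lambda_1\to0$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Put
\[
s=\gamma_a(-\bar y),\qquad\tilde s=\gamma_a(\bar y),\qquad f_y=\gamma_a(-\lambda y),\qquad\tilde f_y=\gamma_a(\lambda y),\qquad\omega=\frac p{1-p}.
\]

\emph{Step 1: comparison of the two directions.} Taking $n=-a/\|a\|$ in \eqref{eq:funk} gives $(\log(1+\|a\|))'\le s=(\log p)'$ a.e. Hence $1+\|a\|\le2p$. While $p<1$, we thus have $\omega\ge(1+\|a\|)/(1-\|a\|)$. By \eqref{eq:funkbounds} and the definition of $p$,
\begin{equation}\label{eq:omega}
\tilde f_y\le\omega f_y,\qquad\tilde s\le\omega s,\qquad(\log\omega)'=(1+\omega)s .
\end{equation}

\emph{Step 2: the weights.} For $y\ne0$, the quadratic $t\mapsto1-\|a-t\lambda y\|^2$ has roots $1/f_y$ and $-1/\tilde f_y$. Therefore, for every $y$,
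\[
1-\|a_y\|^2=(1-\|a\|^2)(1-f_y)(1+\tilde f_y)=\frac{1-\|a\|^2}{p(1-p)}\ \theta_y\,p_y(1-p_y),
\]
where we used $1-p_y=(1-p)(1+\omega f_y)$. The first factor on the right does not depend on $y$. So $W_\lambda=\{y:p_y>0\}$, and on this set
\begin{equation}\label{eq:weights}
w_\lambda(dy)\ \text{ is proportional to }\ \theta_y^{\kappa-1}g(2p_y-1)\,P(dy).
\end{equation}

\emph{Step 3: $\theta_y$ is nonincreasing.} Fix $v\ne0$. The function $b\mapsto\gamma_b(v)$ is smooth on $\B$. If $n$ is a maximizer in \eqref{eq:funk}, then
\[
(\log\gamma_a(v))'=\frac{\langle n,\bar y\rangle}{1-\langle n,a\rangle}\in[-s,\tilde s].
\]
Combining this with \eqref{eq:omega}, we obtain for $y\ne0$
\begin{equation}\label{eq:rates}
(\log f_y)'\ge\frac1\lambda-s,\qquad(\log\tilde f_y)'\le\frac1\lambda+\omega s\le\big(\log(\omega f_y)\big)' .
\end{equation}
Consequently,
\[
(\log\theta_y)'\le\Big(\frac{\tilde f_y}{1+\tilde f_y}-\frac{\omega f_y}{1+\omega f_y}\Big)\Big(\frac1\lambda+\omega s\Big)\le0 .
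\]
For $y=0$ we have $\theta_y\equiv1$.

\emph{Step 4: conclusion.} By the first inequality in \eqref{eq:rates}, $p_y'=ps(1-f_y)-pf_y'\le p(s-f_y/\lambda)$. This also holds for $y=0$. Since $\kappa\ge1$, Step 3 gives, before the exit time,
\[
\big(\theta_y^{\kappa-1}G(2p_y-1)\big)'\le2p\,\theta_y^{\kappa-1}g(2p_y-1)\,\Big(s-\frac{f_y}\lambda\Big).
\]
The function being differentiated tends to zero at the exit time. The right side is bounded in absolute value by $2c_\kappa(s+1/\lambda)$, so Fubini's theorem applies away from $\lambda=0$. By \eqref{eq:weights}, the $P$-integral of the right side over $W_\lambda$ is a positive multiple of
\[
\gamma_a(-\bar y)-\int\gamma_a(-y)\,w_\lambda(dy),
\]
which is nonpositive by Jensen's inequality. The integral in the statement is therefore nonincreasing in $\lambda$. It tends to $G(r)$ as $\lambda\to0$, by dominated convergence.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exist}]
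Let $\|\cdot\|$ be the norm whose unit ball carries $Q$. Endpoints exist by \eqref{eq:particles}.

The laws of $Y+\sigma U$, $\sigma\ge0$, solve the continuity equation with the field $\E[U\mid Y+\sigma U=\cdot\,]$, which has norm at most one. We take the version given by the weights in \eqref{eq:ode}. Let $X$ be the random curve provided by the superposition principle, and put $a(\lambda)=\lambda X(1/\lambda)$. Then $a(\lambda)$ has the law of $U+\lambda Y$. Almost surely, \eqref{eq:ode} is well defined and holds at a.e.\ $\lambda>0$, and the endpoint is $X(0)\sim P$.

It remains to extend $a$ to $\lambda=0$. We have $\|a(\lambda)\|\le1+\lambda\|X(0)\|\le2$ for small $\lambda$, and
\[
\E\int_0^\infty\|a'(\lambda)\|\,\mathbf 1_{\{\|a(\lambda)\|\le2\}}\,d\lambda\le\int_0^\infty\E\big[\|Y\|\,\mathbf 1_{\{\lambda\|Y\|\le3\}}\big]\,d\lambda\le3 .
\]
So $a$ is almost surely absolutely continuous up to $\lambda=0$, and $a(0)\sim Q$.

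Finally, let $P$ be finitely supported. Between consecutive exit times of its atoms, \eqref{eq:ode} is a smooth equation determined by the atoms still in the window. An atom that has left never returns. Uniqueness follows by induction over the exit times.
\end{proof}

\end{document}
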